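# A Short Proof of the Limitation on Black-box Dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Pinon, Jungers and Delvenne. On some family of Reinforcement Learning (RL) problems, every black-box dynamics method needs a number of interface calls exponential in the horizon, whereas a goal-conditioned toy method succeeds in polynomial time. As in the original argument, transitions can only be requested from states of the problem, and those requested for planning count as calls. We use a simpler family: a combination lock that opens by itself with probability one half. The guarantee for the toy method then reduces to separating an error rate of $1/4$ from error rates of at least $1/2$, and the lower bound to counting the combinations tried. Hoeffding's inequality is the only external result used.

## 1 Introduction

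A recurring question in the theory of Reinforcement Learning (RL) is what an algorithm loses when it looks at states only through value and policy functions. A separation theorem answers it by exhibiting problems that are hard for a whole class of methods and easy for some method outside the class.

Several such theorems are known. For the Linear Quadratic Regulator, Tu & Recht (2019) obtain a polynomial gap between particular model-based and model-free algorithms. Sun et al. (2019) define a class of model-free methods and obtain a gap exponential in the horizon, with an efficient method that is given the family of problems.

Pinon et al. (2025a) introduce the class of *black-box dynamics* methods and show how versions of Q-learning, Actor-Critic and AlphaZero fit in it. Their Theorem 4.1 separates this class exponentially from a toy method that must find its goal in the data. A preprint version (Pinon et al., 2023) uses nearly the same problems, and we know of no other proof of this theorem. The later barriers of Pinon et al. (2025b) concern specific algorithms on satisfiability problems.

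In this work, we prove their theorem again, for the same class, the same toy method and the same threshold of $o(2^H)$ calls at horizon $H$. We make three conventions explicit: transitions start from states of the problem, planning calls are counted, and datasets keep repeated samples.

Our proof is simpler in three ways.

- **The problems** have no branches. The agent writes a binary word, and a coin tossed at the last step may replace it with the correct one.
- **The toy method** is analyzed by identifying the predictor that it learns. This removes VC theory and the conversion of a small excess error into exact predictions.
- **The lower bound** compares two executions of the method directly, with no reduction to bandit problems.

The mechanism of the separation is not ours. The hidden word that affects only the end of a trajectory comes from Sun et al. (2019). Hiding final states by symmetry, and letting the goal be found by chance, come from Pinon et al. (2025a).

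Section 2 fixes notation and Section 3 recalls the class of methods. Section 4 states the theorem and sketches its proof, and Section 5 concludes. Appendix A contains the full proof, Appendix B shows that the convention on states cannot be dropped, and Appendix C compares the two proofs.

## 2 Preliminaries

**Notation** We write $\mathbb 1(\cdot)$ for the indicator of a condition. A *word* is an element $x=(x_0,\dots,x_{H-1})$ of $\{0,1\}^H$, and $1-x$ is its bitwise complement.

An RL problem has a horizon $H$, actions $\{0,1\}$, a set of states $S\subseteq\{0,\dots,H\}\times\mathbb R^n$, an initial distribution and a dynamics. The first component of a state is the time, which starts at $0$. States at time $H$ are *final*. From a non-final state and an action, the dynamics draws a reward in $[0,1]$ and a state at the next time. A policy maps states to distributions over actions, and is *optimal* if it maximizes the expected sum of rewards.

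We use the inequality of Hoeffding (1963) in the following form. If $\hat\mu$ is the average of $N$ independent $\{0,1\}$-valued variables of mean $\mu$, and $\epsilon>0$, then each of the events $\hat\mu\ge\mu+\epsilon$ and $\hat\mu\le\mu-\epsilon$ has probability at most $e^{-2N\epsilon^2}$.

## 3 Formalization of black-box dynamics RL methods

The definitions in this section are those of Pinon et al. (2025a).

**The interface** The interface keeps a private list of states and a private dataset $D$, both initially empty. To *store* a state is to append it to the list, and its position there is its *pointer*. Four calls are available. In them, $\mathcal F$ is a function chosen by the caller that maps a state and a dataset to a real vector.

- $\mathrm{Env\_init}(\mathcal F)$ draws and stores an initial state $s$. It returns the pointer and $\mathcal F(s,D)$.
- $\mathrm{Env\_step}(\bar s,a,\mathcal F)$ looks up the state $s$ with pointer $\bar s$, and returns $\bot$ if $s$ is final. Otherwise it draws $(r,s')$ from the dynamics at $(s,a)$ and stores $s'$. It returns $r$, the new pointer and $f=\mathcal F(s',D)$. Unless the caller opts out, it then appends $(s,a,r,f)$ to $D$.
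- $\mathrm{Env\_eval\_state}(s,\mathcal F)$ returns $\mathcal F(s,D)$.
- $\mathrm{Env\_encode}(s)$ stores a state $s\in S$ supplied by the caller and returns its pointer.

**Definitions** A permutation $p$ of the $n$ coordinates acts on states by $p(t,x)=(t,p(x))$. It acts on a dataset by replacing each tuple $(s,a,r,f)$ with $(p(s),a,r,f)$.

**Definition 3.1.** A *black-box dynamics RL method* is a possibly randomized algorithm that accesses the problem only through the interface, and only with functions $\mathcal F$ such that
$$\mathcal F(p(s),p(D))=\mathcal F(s,D)\qquad\text{for all } s,\ D,\ p.$$

**Interpretation** We use the following conventions.

1. Transitions start from states of the problem. In our family, $S$ is the set of reachable states, and the method may encode any of them. The original proof also relies on this restriction (see Appendix B).
2. The returned policy may call the interface, as a tree search does. The calls that it makes during one episode are included in the count. Otherwise, a method could postpone an exhaustive search until its policy acts.
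3. Datasets keep repeated samples, as in the original analysis of the toy method.

The method may know the horizon, the set $S$ and the whole family of problems.

## 4 Main theorem: limitation of black-box dynamics RL methods

We first recall the toy method, Algorithm 3 of Pinon et al. (2025a), which builds on Hindsight Experience Replay (Andrychowicz et al., 2017).

**Algorithm 1** (goal-conditioned method, with parameters $N$ and $\alpha$).

1. Sample $N$ independent trajectories with uniformly random actions.
2. Among their final states, let $g$ be one entered with the largest reward.
3. For $w\in\mathbb R^{2n}$, let $f_w(s,s')=\mathbb 1(\langle w,[s,s']\rangle>0)$, where $[s,s']$ concatenates the vector parts of the states. For each $t<H$, let $f^t$ be a predictor $f_w$ that solves
$$\min_{\|w\|_0\le\alpha}\ \sum_{\text{trajectories}}\mathbb 1\big(f_w(s_t,s_H)\ne a_t\big).\tag{1}$$
4. Return the policy that plays $f^t(s_t,g)$ in state $s_t$.

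Here $\|w\|_0$ is the number of non-zero entries of $w$, and ties may be broken arbitrarily. The following is Theorem 4.1 of Pinon et al. (2025a), with explicit bounds.

**Theorem 4.1.** *Under the conventions of Section 3, there is a family of RL problems, with members of every horizon $H\ge1$, that has the following two properties.*

1. *For every problem of horizon $H$ in the family and every $\delta\in(0,1)$, Algorithm 1 with $\alpha=1$ and $N=\lceil32\ln(6H^2/\delta)\rceil$ returns an optimal policy with probability at least $1-\delta$. It samples $NH$ transitions and performs $O(NH^2)$ operations.*
2. *If a black-box dynamics method makes at most $q$ calls on the problems of horizon $H$ in the family, then on one of them its policy is optimal with probability at most $(q+1)/2^H$. In particular, a method making $o(2^H)$ calls returns a suboptimal policy with probability at least $1/3$ on some problem in the family.*

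We sketch the argument here and prove it in Appendix A.

The agent writes a word, one bit per step, and is rewarded if it equals a hidden word $b$. With probability $1/2$, the last transition replaces the written word with $b$. Non-final states display the current word as $(x,x)$, and final states display it as $(x,1-x)$.

Algorithm 1 soon sees the rewarding state, which displays $b$. Exactly one input coordinate predicts the action at time $t$ better than chance, namely coordinate $t$ of the final state. The algorithm selects this coordinate, and so reads $b$ off its goal.

A black-box dynamics method cannot read $b$. Exchanging the two coordinates of a bit flips that bit in a final state, and changes nothing in the other states. All final states therefore receive the same evaluation, and the method can only try words one at a time.

## 5 Conclusion

We proved the separation of Pinon et al. (2025a) on a combination lock with one coin toss. The state encoding serves both claims: it gives the toy method a single useful feature at each step, and it makes all final states equivalent under the symmetry of Definition 3.1. Like the original theorem, the result concerns one constructed family. It does not characterize the problems on which the limitation occurs.

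## A Main Theorem proof

*Proof of Theorem 4.1.* **The family.** Fix $H\ge1$ and let $n=2H$. The non-final and final states are, respectively,
$$u_t(x)=\big(t,(x,x)\big)\qquad\text{and}\qquad v(x)=\big(H,(x,1-x)\big),$$
where $x$ is a word. In $u_t(x)$, we require $t<H$ and $x_i=0$ for $i\ge t$. The initial state is $u_0(0)$.

An action taken in $u_t(x)$ is written in position $t$ of $x$, giving a word $z$. If $t<H-1$, the next state is $u_{t+1}(z)$ and the reward is $0$. If $t=H-1$, we say that $z$ is *submitted*, and a fair coin $c$ is tossed.

The family contains a problem $M_b$ for each word $b$, and a reference problem $M_\varnothing$. They differ only in the reward and state that follow a submission:

| | $c=0$ | $c=1$ |
|---|---|---|
| $M_b$ | $\mathbb 1(z=b),\ \ v(z)$ | $1,\ \ v(b)$ |
| $M_\varnothing$ | $0,\ \ v(z)$ | $1,\ \ v(z)$ |

In $M_b$, a policy has expected return $\frac12+\frac12\Pr[z=b]$, so it is optimal exactly when it submits $b$ with probability one. In $M_\varnothing$, every policy is optimal.

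**First claim.** The inputs of the predictors are binary and $\alpha=1$. Each feasible predictor in (1) therefore equals either zero or one of the $4H$ input coordinates. Trying these $4H+1$ candidates solves (1), and the whole algorithm takes $O(NH^2)$ operations. It remains to prove optimality on $M_b$.

In a sampled trajectory, $a_0,\dots,a_{H-1}$ and $c$ are independent fair bits. The final state is $v(y)$, where $y=(a_0,\dots,a_{H-1})$ if $c=0$ and $y=b$ if $c=1$. Fix $t$, and consider the candidates as predictors of $a_t$.

- The coordinate $y_t$ errs exactly when $c=1$ and $a_t\ne b_t$, which has probability $1/4$.
- The coordinate $1-y_t$ therefore errs with probability $3/4$.
- Every other candidate is a function of $c$ and of the actions other than $a_t$, so it errs with probability $1/2$.

By Hoeffding's inequality with $\epsilon=1/8$, the probability that $y_t$ has an empirical error rate of at least $3/8$ is at most $e^{-N/32}$. The same bound holds for the probability that any given other candidate has a rate of at most $3/8$. The probability that no trajectory is rewarded is at most $2^{-N}\le e^{-N/32}$. Over all $t$, these events have total probability at most
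$$\big(H(4H+1)+1\big)\,e^{-N/32}\le6H^2e^{-N/32}\le\delta.$$

Suppose that none of them occurs. Then each $f^t$ is the coordinate $y_t$. Moreover $g=v(b)$, since no other state is entered with reward $1$. The policy plays $f^t(s_t,g)=b_t$ at each time $t$, and is optimal.

**Second claim.** Given words $x$ and $x'$, exchange coordinates $i$ and $H+i$ for every $i$ with $x_i\ne x'_i$. This permutation maps $v(x)$ to $v(x')$ and fixes every non-final state. It therefore fixes the dataset $D$, which contains only non-final states. Definition 3.1 gives
$$\mathcal F(v(x),D)=\mathcal F(v(x'),D).\tag{2}$$

A *run* consists of the method followed by one test episode of its policy. Use the same random choices and the same sequence of coins for the runs on all problems of horizon $H$. Let $W$ be the set of words submitted in the run on $M_\varnothing$, by a call or in the test episode. Then $|W|\le q+1$.

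Suppose that $b\notin W$. We show by induction on the calls that the runs on $M_b$ and $M_\varnothing$ have the same answers, the same dataset, and the same stored states up to the identity of the final ones. If this holds so far, the two runs have taken the same test actions, seen the same test states, and make the same next call. There are two cases.

- The call submits no word. It then has the same effect in both runs, because the problems agree before the last transition and a pointer to a final state only yields $\bot$.
- The call submits a word $z$. Then $z\in W$, so $z\ne b$ and the reward is $c$ in both runs. The pointers agree, and the evaluations agree by (2). Hence the tuple appended to $D$, if any, is also the same.

The two test episodes thus submit the same word. This word is in $W$, so it is not $b$.

Finally, $\sum_b\Pr[b\in W]=\mathbb E|W|\le q+1$, so some word $b$ has $\Pr[b\in W]\le(q+1)/2^H$. On this $M_b$,
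$$\Pr[\text{the policy is optimal}]\le\Pr[\text{the test episode submits }b]\le\Pr[b\in W]\le\frac{q+1}{2^H}.$$
If $q=o(2^H)$, the right-hand side is at most $2/3$ for large $H$. $\qquad\blacksquare$

The last display also bounds the method's expected return on $M_b$ by $\frac12+(q+1)/2^{H+1}$, whereas the optimum is $1$. As in the original construction, the loss in return is at least a constant.

## B The theorem under a different assumption

The first convention of Section 3 cannot be dropped, whatever family is used.

Suppose that transitions could be requested from every point of $\{0,\dots,H-1\}\times\mathbb R^n$. A method could then encode $(0,(1,2,\dots,n))$ and step from it, making it the first state in $D$. Write $d$ for the vector part of the first state of a dataset, and define
$$\mathcal F\big((t,x),D\big)_i=\sum_{j=1}^n x_j\,\mathbb 1(d_j=i),\qquad i=1,\dots,n,$$
with $\mathcal F=0$ if $D$ is empty. Permuting $x$ and $d$ together only reorders the sum, so $\mathcal F$ satisfies Definition 3.1.

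For $d=(1,\dots,n)$, this function returns $x$. The method would see every state, and could run Algorithm 1 with $O(NH)$ calls. The first claim of the theorem, taken with $\delta=1/4$, would then contradict the second.

The proof of Pinon et al. (2025a) uses the convention when it asserts that certain coordinates vanish on all the states in the dataset.

## C Comparison with the work of Pinon et al. (2025a)

**The family** Their problems split into two branches at the first step. Their states have a block for the actions, a block comparing the actions with $b$, and a flag for the branch. We move the coin to the last step, which removes the second branch and the flag. We keep their use of two coordinates per bit, but let these coordinates store the actions as well.

Their goal is the same for all $b$, and the way to reach it depends on $b$. In our problems, the goal itself displays $b$. In both cases, the toy method is given neither the goal nor the predictor. We make no new claim about their family.

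**The first claim** They bound the VC dimension of a union of classes and apply the agnostic PAC learning theorem. They then show that a small excess error forces exact predictions on one branch (their Propositions A.4 and A.5 and Lemma A.6). We compute the error of every candidate and apply the textbook union bound for a finite class (Shalev-Shwartz & Ben-David, 2014, Chapter 4). Both analyses use $O(\log(H/\delta))$ trajectories.

**The second claim** Equation (2) is their symmetry argument in our encoding. They continue by identifying one branch with a family of bandit problems, for which they prove a separate lower bound (their Proposition A.8). We instead compare with a problem in which no choice is better than another, a standard device in lower bounds (see, for example, Auer et al., 2002). Applied directly to the interface, this comparison covers adaptive calls, the dataset and the returned policy in one induction.
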